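# Logit Adjustment Cannot Always Wait: Class Imbalance Linearises ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Logit adjustment corrects for class imbalance by offsetting a classifier's logits by the log class priors, either after training or inside the loss. The two procedures have the same Bayes-optimal solution. We prove that on neural networks their outcomes can differ as much as perfect and random classification.

Under sufficient imbalance, gradient flow on the standard cross-entropy, started from a zero output layer, makes every hidden unit of a two-layer ReLU network affine in finite time. The network then converges to *linear* logistic regression. This happens at every width, with all weights and biases trained, and for all normalised data satisfying an overlap condition. No post-hoc correction of the last layer can then beat a halfspace. By contrast, the logit adjusted loss gets arbitrarily close to the Bayes-optimal balanced error when the likelihood ratio is bounded, with a width and initial scale that do not depend on the imbalance.

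## 1 Introduction

When one label is much rarer than another, a classifier is usually judged by its *balanced error*, the average of its per-class error rates. Menon et al. (2021) gave two ways of targeting this metric. *Post-hoc logit adjustment* trains with the usual cross-entropy and then shifts the logits by the log priors. The *logit adjusted loss* includes the shift during training. Both are Fisher consistent.

It matters whether the two are interchangeable. Post-hoc methods rest on the *decoupling* principle of Kang et al. (2020): imbalance biases the last layer but leaves the representation intact. Menon et al. found a small empirical advantage for the loss, and suggested that the two procedures reach different local minima. They left open what these minima are, and whether the difference can be large.

We answer both questions for binary classification with two-layer ReLU networks (see Table 1). Our results are: (i) under sufficient imbalance, standard training permanently removes every nonlinearity from the network, whatever its width (§4); (ii) the logit adjusted loss learns a near-optimal classifier uniformly over all imbalance ratios (§5); and (iii) on a three-point problem with small initial weights, the two procedures already separate at an imbalance ratio of 500 (§6).

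| Method | When imbalance is corrected | Outcome under large imbalance | Reference |
|---|---|---|---|
| Post-hoc logit adjustment | After training | Linear logistic regression | Theorem 1 |
| Weight normalisation, classifier retraining | After training | At best, the best halfspace | Theorem 1 |
| Partial adjustment, $\tau<1$ | Partly after training | Linear logistic regression | Theorem 1 |
| Logit adjusted loss, $\tau=1$ | During training | Near Bayes-optimal | Theorem 2 |

*Table 1: Outcomes for the same network and initialisation, in the setting of Corollary 3.*

## 2 Problem setup and related work

Instances lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|\le 1/2\}$ and labels in $\{\pm1\}$. The class-conditionals $P_\pm$, with expectations $\mathbb E_\pm$, may be population or empirical distributions. The rare class has prior $\pi=\mathbb P(y=+1)\le1/2$, and $\rho=(1-\pi)/\pi$ is the *imbalance ratio*. A scorer $g$ has balanced error
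$$\mathrm{BER}(g)=\tfrac12P_+(g\le0)+\tfrac12P_-(g>0),$$
whose smallest possible value is $\mathrm{BER}^*$.

Write $\tilde x=(x,1)$ and $u_j=(w_j,c_j)$. We consider networks
$$f(x)=b+\sum_{j=1}^m a_j\phi_j(x),\qquad \phi_j=[z_j]_+,\qquad z_j(x)=u_j\cdot\tilde x .$$
For $\tau\in[0,1]$, all the parameters $\theta=(a,u,b)$ are trained by gradient flow on
$$L=\mathbb E\log\big(1+e^{-y(f(x)-\tau\log\rho)}\big),\tag{1}$$
and we predict with the adjusted score
$$g=f+(1-\tau)\log\rho.\tag{2}$$
Thus $\tau=0$ is post-hoc logit adjustment, and $\tau=1$ is the logit adjusted loss.

The output layer starts at $a=0$, $b=0$, as in, e.g., Zhang et al. (2019). The hidden units start at arbitrary $u_j^0\ne0$ with biases $c_j^0\ge0$; a superscript $0$ always denotes an initial value. Put $k_j=\|u_j^0\|$, and call $K=\sum_jk_j^2$ the *scale* of the initialisation. Mean-field scaling has $K=\Theta(1)$ at every width, while kernel scaling has $K=\Theta(m)$.

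**Post-hoc correction.** Weight normalisation and classifier retraining (Kang et al., 2020) freeze the features $\phi_j$ and replace the linear head, as does post-hoc logit adjustment. Fang et al. (2021) showed that imbalance can harm features, by merging rare classes at the global optimum of an unconstrained-features model. For linear models, Owen (2007) showed that logistic regression under extreme imbalance sees the rare class only through its mean.

**Loss modification.** The loss with $\tau=1$ was also proposed by Ren et al. (2020). Lin et al. (2017) initialise the output bias at the log-odds of a small prior to stabilise training, which is the same device (see §3). Cortes et al. (2025) prove consistency bounds for such losses. Kini et al. (2021) show that additive offsets do not change the limiting direction of a linear model on separable data.

**Training dynamics.** The dominant class is known to govern early training and to delay progress on the rare class (Anand et al., 1993; Francazi et al., 2023; Lezane et al., 2026; Zhao and Thrampoulidis, 2026).

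Closest to us technically is work on the alignment of ReLU units from small initialisation (Maennel et al., 2018; Phuong and Lampert, 2021; Min et al., 2024). Alignment can yield a linear classifier on linearly separable data (Lyu et al., 2021), and a spurious stationary point on particular regression problems (Boursier and Flammarion, 2024). Holzmüller and Steinwart (2022) prove inconsistency on certain distributions where the kinks fail to move.

**Limitations of existing analyses.** Since $b$ is unpenalised, changing $\tau$ only reparametrises (1). Results about global minimisers of (1) therefore cannot tell the two procedures apart. The dynamical results on imbalance describe a delay rather than a permanent failure, and those on alignment need small initial weights or special data. To our knowledge, no separation between the two procedures was known.

## 3 Logit adjustment: a dynamical view

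Let $F=\tau\log\rho-f$ be the log-odds that the loss assigns to the dominant class. With $\alpha_j=-a_j$ and $\beta=\tau\log\rho-b$, we have $F=\beta+\sum_j\alpha_j\phi_j$. Let $\sigma(z)=1/(1+e^{-z})$, and define the residual measure
$$\nu=\nu_--\nu_+,\qquad \nu_-=(1-\pi)\sigma(-F)P_-,\qquad \nu_+=\pi\sigma(F)P_+ .$$
Writing $\nu(h)=\int h\,d\nu$, gradient flow is
$$\dot\alpha_j=\nu(\phi_j),\qquad \dot u_j=\alpha_j\,\nu(\iota_j\tilde x),\qquad \dot\beta=\nu(1).\tag{3}$$
Here $\iota_j$ is $1$ where $z_j>0$, is $0$ where $z_j<0$, and is any measurable choice in $[0,1]$ where $z_j=0$.

A solution is an absolutely continuous curve satisfying (3) at almost every time. Solutions exist by the standard theory of differential inclusions (Aubin and Cellina, 1984), and our results hold for all of them. For each $x$, we have $\dot z_j=0$ at almost every time with $z_j=0$. The chain rule thus holds for every choice of $\iota_j$, and gives
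$$\dot L=-\|\dot\theta\|^2,\qquad \|u_j\|^2=\alpha_j^2+k_j^2.\tag{4}$$
The second identity is the balancedness law of Du et al. (2018).

Observe that $\tau$ enters (3) only through $\beta^0=\tau\log\rho$. The two procedures follow the same equations from starting points that differ in one trainable coordinate. One might expect that coordinate simply to catch up.

The following heuristic suggests otherwise. While $F$ is well below $\log\rho$, the rare class contributes almost nothing to $\nu$. Since $\tilde x\cdot\tilde x'>0$, every pre-activation then rises at every input, which pushes the kinks out of $\mathcal X$. The units also grow exponentially in $\beta-\beta^0$, so they end up supplying most of the missing offset.

A proof faces two obstacles. First, $\nu_-$ concentrates where $F$ is smallest, so some units might receive almost no gradient. Second, the rare class eventually matters, and then has unlimited time to bring the kinks back. We show that neither effect prevents the collapse.

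## 4 Post-hoc logit adjustment

### 4.1 Standard training linearises the network

Our only condition on the data is that the dominant class surrounds both the origin and the mean $\mu_+=\mathbb E_+x$ of the rare class.

**Assumption 1.** There is $\zeta>0$ such that, for every unit vector $v$,
$$\mathbb E_-[v\cdot x]_+\ge\zeta\qquad\text{and}\qquad\mathbb E_-[v\cdot(x-\mu_+)]_+\ge\zeta .$$

This holds for some $\zeta$ exactly when $0$ and $\mu_+$ are interior to the convex hull of the support of $P_-$. The first requirement is met by centring non-degenerate inputs. The second is the overlap condition of Owen (2007).

For a quantitative bound, call an initialisation *$\kappa$-regular*, where $0<\kappa\le1$, if
$$c_j^0\ge\kappa k_j\ \text{ for all }j,\qquad \sum\nolimits_j\phi_j^0(x)\phi_j^0(x')\ge\kappa K\ \text{ for all }x,x'\in\mathcal X .$$

**Theorem 1.** *Under Assumption 1, there is a finite $\Delta=\Delta(K,\zeta)$ with the following property. Suppose $(1-\tau)\log\rho\ge\Delta$. Then, for every width and every initialisation of scale $K$:*

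*(a) there is a finite time $T$ such that $z_j(x)>0$ for all $j$, all $x\in\mathcal X$ and all $t\ge T$;*

*(b) $f$ converges uniformly on $\mathcal X$ to the minimiser of (1) among affine functions.*

*For $\kappa$-regular initialisations, one may take $\Delta=C(\zeta,\kappa)\,(K+|\log K|)$.*

The threshold does not depend on the width, nor on how nonlinear the Bayes-optimal classifier is. In particular, the theorem covers finite training sets that the network is able to fit exactly.

### 4.2 Consequences for existing post-hoc techniques

After time $T$, every feature $\phi_j$ is affine on $\mathcal X$, so every linear head defines a halfspace. This includes post-hoc logit adjustment with any temperature, weight normalisation, and retraining the head on unlimited balanced data. Decoupling therefore fails whenever halfspaces are inadequate.

Part (b) also extends Owen's phenomenon to neural networks. As $\rho\to\infty$, the affine objective (12) converges to one that involves $P_+$ only through $\mu_+$. In this limit, a network of any width learns nothing about the rare class beyond its mean.

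## 5 The logit adjusted loss

### 5.1 Consistency uniformly in the imbalance

For $\kappa\in[0,1/2]$, the *random initialisation* sets $u_j^0=\sqrt{K/m}\,\omega_j$. The $\omega_j$ are independent and uniform among the unit vectors of $\mathbb R^{d+1}$ whose last coordinate is at least $\kappa$.

**Theorem 2.** *Suppose $P_+\le MP_-$ for some finite $M$, and let $\epsilon,\delta>0$. There are $\kappa_0,m_0,C>0$, depending only on $P_\pm,\epsilon,\delta$, for which the following holds. Let $\kappa\le\kappa_0$ and $m\ge m_0$. With probability at least $1-\delta$ over the $\omega_j$, simultaneously for all $\rho\ge1$, $\tau\in[0,1]$ and*
$$K\ge C\big(1+(1-\tau)^2\log^2\rho\big),$$
*the adjusted score satisfies $\mathrm{BER}(g)\le\mathrm{BER}^*+\epsilon$ at all times $t\ge1/\pi$.*

For the logit adjusted loss, the requirement is just $K\ge C$. The proof is a comparator argument of the kind used for lazy training (Chizat et al., 2019; Ji and Telgarsky, 2020), arranged so that its constants do not depend on $\rho$.

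### 5.2 Comparison to post-hoc adjustment

Choose $K$ by Theorem 2 with $\tau=1$, and then apply Theorem 1 with $\tau=0$.

**Corollary 3.** *Suppose Assumption 1 holds and $P_+\le MP_-$. For all $\epsilon,\delta>0$ there are $K,m_0,\rho_0$ with the following property. For each $m\ge m_0$, use the random initialisation with $\kappa=0$ and scale $K$. With probability at least $1-\delta$, for every $\rho\ge\rho_0$ and all sufficiently large $t$:*

*(a) the logit adjusted loss gives balanced error at most $\mathrm{BER}^*+\epsilon$;*

*(b) after standard training from the same initialisation, no linear head has smaller balanced error than the best halfspace.*

The gap can approach $1/2$. Let $P_-$ be uniform on $[-1/2,1/2]$. Split this interval into $n$ equal pieces, and let $P_+$ be uniform on the union of their middle $\epsilon$-fractions. Assumption 1 holds with $\zeta=1/8$, and $\mathrm{BER}^*=\epsilon/2$. The two distribution functions differ by at most $1/n$, so every halfspace has balanced error at least $1/2-1/(2n)$.

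The two theorems also locate the transition. Fix $0<\kappa\le\kappa_0$. For large $m$, with high probability a constant fraction of the $\omega_j$ have last coordinate at least $0.9$, and these units have $z_j^0\ge k_j/2$ on $\mathcal X$. The initialisation is then regular, with a parameter independent of $m$ and $K$. Hence, for large $\rho$, standard training collapses when $1\le K\le c\log\rho$, and post-hoc adjustment succeeds when $K\ge C\log^2\rho$.

### 5.3 Discussion and extensions

For any fixed $\tau<1$, Theorem 1 applies once $\rho$ is large. Among the ways (1)–(2) of dividing the offset between training and prediction, only $\tau=1$ works for a fixed network at every imbalance ratio. By §3, the same statement justifies initialising the output bias at the log prior odds.

The scope of the results is limited in several ways. They concern two classes, one trained hidden layer, normalised inputs, a zero initial output layer, and gradient flow. They apply to a ReLU head on a frozen backbone, but we prove nothing about deep networks trained end to end. Under kernel scaling, polylogarithmic width avoids the collapse, whereas under mean-field scaling no width does. We have not closed the gap between $\log\rho$ and $\log^2\rho$.

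Finally, our general constants are very large, and we do not claim that they explain the differences seen on image benchmarks. The next section shows that the mechanism itself needs only moderate imbalance.

## 6 Results on a synthetic problem

Let $P_-$ be uniform on $\{-1/2,+1/2\}$ and let $P_+$ be the point mass at $0$. Every halfspace has balanced error at least $1/4$. Start with zero hidden biases, and with input weights that come in pairs $\pm w_j^0$.

**Proposition 4.** *On this problem, at every even width:*

*(a) for all $\rho\ge1$ and $K>0$, the logit adjusted loss eventually has zero balanced error;*

*(b) for all $\rho\ge500$ and $K\le1/4$, standard training makes every unit affine in finite time. From then on $f$ is constant on $\mathcal X$, so every threshold has balanced error $1/2$.*

Here $K$ may be arbitrarily small, so the separation does not depend on lazy training.

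---

# Supplementary material

## A Proofs of results in body

We use $\|\tilde x\|\le9/8$ throughout, together with $e^{-F}/2\le\sigma(-F)\le e^{-F}$ for $F\ge0$.

### A.1 Proof of Theorem 1

Assumption 1 gives $P_-(w\cdot x\ge0)\ge\zeta$ for every $w$. Hence every $u=(w,c)$ with $c\ge0$ satisfies
$$\mathbb E_-[u\cdot\tilde x]_+\ge\zeta\max(\|w\|,c)\ge\zeta\|u\|/\sqrt2.\tag{5}$$

The next lemma says that the residual opposes any large slope of $F$.

**Lemma 5.** *Suppose $F=F_0+V\cdot x+h\ge0$ on $\mathcal X$, where $F_0$ is constant and $0\le h\le H$. Let $Q$ be the probability measure proportional to $\sigma(-F)P_-$. If*
$$\|V\|\ge B(H):=\frac4\zeta\Big(H+\log\frac{16}{\zeta^2}\Big),$$
*then $V\cdot\mathbb E_Qx\le-\zeta\|V\|/8$.*

*Proof.* Let $v=V/\|V\|$. Since $\mathbb E_-[-v\cdot x]_+\ge\zeta$ and $|v\cdot x|\le1/2$, we have $P_-(v\cdot x\le-\zeta/2)\ge\zeta$. If $v\cdot x>-\zeta/4$ and $v\cdot x'\le-\zeta/2$, then $F(x)-F(x')\ge\zeta\|V\|/4-H$. Therefore
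$$Q(v\cdot x>-\zeta/4)\le\frac2\zeta e^{H-\zeta\|V\|/4}\le\frac\zeta8 .$$
It follows that $\mathbb E_Q[v\cdot x]\le-\frac\zeta4(1-\frac\zeta8)+\frac\zeta{16}\le-\frac\zeta8$. ∎

We use a small constant $\eta\le1/20$, fixed in Step 3, and a large constant $\Lambda\ge\eta^{-2}$, chosen afterwards. Both depend only on $\zeta$, and on $\kappa$ in the regular case. The same is true of constants written $C$. Constants hidden by $O(\cdot)$ are absolute.

Let $T$ be the first time at which
$$\max_{\mathcal X}F=\log(\eta\zeta\rho/8).$$
We take $\Delta>\log(8/(\eta\zeta))$, so this level is above the initial value $\tau\log\rho\ge0$. Steps 1–5 concern $[0,T]$, and Step 6 concerns later times.

**Step 1: every pre-activation increases.** On $[0,T]$ we have
$$\nu_-\ge\frac{4\pi}{\eta\zeta}P_-,\qquad \nu_+(1)\le\pi .$$
Suppose $\mathbb E_-\phi_j\ge\zeta\|u_j\|/2$. Then $\nu_-(\phi_j)\ge2\pi\|u_j\|/\eta$. Since $\phi_j\le\frac98\|u_j\|\,\iota_j$, this gives
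$$\nu_+(\phi_j)\le\eta\,\nu_-(\phi_j),\qquad \nu_+(1)\le\eta\,\nu_-(\iota_j).\tag{6}$$
As long as (6) holds, $\alpha_j$ increases from zero, and so $c_j$ is non-decreasing. But $c_j\ge0$ gives the strictly stronger bound (5). By continuity, (6) holds throughout $[0,T]$.

In particular, $\dot\beta\ge(1-\eta)\nu_-(1)\ge\pi$ and $F\ge\beta\ge0$. Thus $T$ is finite.

Change time by $ds=\nu_-(1)\,dt$, and use primes for derivatives in $s$. Let $S$ be the value of $s$ at time $T$. Put $Q=\nu_-/\nu_-(1)$, $\bar x=\mathbb E_Qx$ and $q_j=\mathbb E_Q\iota_j$. Then (3) and (6) give $\beta'\le1$ and
$$\begin{gathered}(1-\eta)\mathbb E_Q\phi_j\le\alpha_j'\le\mathbb E_Q\phi_j,\qquad c_j'\ge(1-\eta)\alpha_jq_j,\\ \big\|w_j'-\alpha_j\mathbb E_Q[\iota_jx]\big\|\le\tfrac\eta2\alpha_jq_j.\end{gathered}\tag{7}$$
Hence $\|w_j'\|\le\frac35c_j'$. With $\ell_j=c_j-c_j^0\ge0$, we obtain
$$z_j\ge z_j^0+0.7\,\ell_j\ \text{ on }\mathcal X,\qquad \alpha_j\le\|u_j\|\le k_j+1.2\,\ell_j .$$
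Consequently $\phi_j\ge\phi_j^0$, and $z_j\ge\alpha_j/2-2k_j$ on $\mathcal X$.

Call unit $j$ *linearised* if $\alpha_j\ge8k_j$. Such a unit stays linearised until $T$, and satisfies
$$z_j\ge\alpha_j/4\ \text{ on }\mathcal X,\qquad\alpha_j'\ge\alpha_j/5.\tag{8}$$
Every other unit has $\alpha_j<8k_j$ and $\|u_j\|\le9k_j$.

Finally, let $\operatorname{osc}F=\max_{\mathcal X} F-\min_{\mathcal X} F$. Since $Q\ge\frac12e^{-\operatorname{osc}F}P_-$, every unit satisfies
$$\alpha_j'\ge\tfrac\zeta5\,e^{-\operatorname{osc}F}\,k_j.\tag{9}$$

Steps 2–4 construct times $s_0\le\dots\le s_4$. Their estimates are valid up to time $S$, and Step 5 checks that $S\ge s_4$.

**Step 2: the output weights grow exponentially.** Let $A=\sum_j\alpha_j^2$. By (4),
$$0\le F-\beta\le\tfrac98(A+K).\tag{10}$$
Let $s_0$ be the first time with $A=128K$. Before then $\operatorname{osc}F\le146K$, so (9) gives $s_0\le60e^{146K}/\zeta$.

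In the regular case we use instead $\alpha_j(s)\ge(1-\eta)\int_0^s\mathbb E_Q\phi_j^0$. Squaring and summing gives $A(s)\ge(1-\eta)^2\kappa Ks^2$, and so $s_0\le12/\sqrt\kappa$.

After $s_0$, the linearised units contribute at least $A-64K\ge A/2$ to $A$. By (7) and (8),
$$A/5\le A'\le3A .$$
Let $s_1$ be the first time with $A=\Lambda(1+K)$. Then $s_1\le s_0+5\log(\Lambda(1+K)/K)$.

**Step 3: the input weights grow more slowly.** Let $V=\sum_j\alpha_jw_j$ and $W=\sum_j\|w_j\|^2$. We can write
$$F=\beta+\sum\nolimits_j\alpha_jc_j+V\cdot x+h,\qquad h=\sum\nolimits_j\alpha_j[-z_j]_+ .$$
Only non-linearised units contribute to $h$, so $0\le h\le81K$. By Lemma 5, either $\|V\|\le B(81K)$ or $V\cdot\bar x\le0$. In both cases $V\cdot\bar x\le C_1(1+K)$, with $C_1$ depending only on $\zeta$.

A linearised unit has $w_j'=\alpha_j(\bar x+O(\eta))$, and every unit has $\|w_j'\|\le\alpha_j$. Thus, for $s\ge s_1$, Cauchy–Schwarz gives
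$$W'=2V\cdot\bar x+O\big(K+\eta\sqrt{AW}\big),\qquad V'=A\bar x+O\big(K+\eta A+\sqrt{AW}\big).$$
Let $\chi=W/A$, which is at most $2$ by (4). Taking $\Lambda\ge C_1/\eta^2$,
$$\chi'\le O(\eta^2)+O(\eta\sqrt\chi)-\chi/5\le O(\eta^2)-\chi/10 .$$
So $\chi=O(\eta^2)$ from $s_2=s_1+20\log(1/\eta)$ onwards. Since $\|V\|\le A\sqrt\chi$ and $A'\le3A$, for $s\ge s_2$ we have
$$\|V/A\|\le c_0\eta,\qquad\|V'/A-\bar x\|\le c_0\eta,\qquad\|(V/A)'-\bar x\|\le c_0\eta,\tag{11}$$
with $c_0$ absolute. Fix $\eta$ so that $c_0\eta\le\zeta/16$. In the regular case, also require $c_0\eta\le\kappa/2$.

**Step 4: every unit linearises.** Suppose $h\le H$ from some time $s_*\ge s_2$ onwards. Whenever $\|V\|\ge B(H)$, Lemma 5 and (11) give $\|V\|'\le-\zeta A/16$. Also $\|V(s_*)\|\le A(s_*)$, and $A$ increases. Hence
$$\|V\|\le B(H)\quad\text{for }s\ge s_*+16/\zeta.\tag{$*$}$$

Apply $(*)$ with $s_*=s_2$ and $H=81K$. It gives $\operatorname{osc}F\le C(1+K)$ from time $s_2+16/\zeta$ onwards. By (9), every unit is linearised by time $s_3=s_2+Ce^{C(1+K)}$.

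In the regular case we can do better. By (11), $\|\int_{s_2}^{s_2+r}\bar x\|\le c_0\eta(2+r)$. Since $\phi_j\ge z_j^0$,
$$\alpha_j(s_2+r)\ge(1-\eta)\int_{s_2}^{s_2+r}\big(c_j^0+w_j^0\cdot\bar x\big)\ge(1-\eta)\Big(\frac{\kappa r}2-1\Big)k_j .$$
So we may take $s_3=s_2+20/\kappa$.

After $s_3$ we have $h=0$. Applying $(*)$ again gives $\|V\|\le B(0)$ from $s_4=s_3+16/\zeta$ onwards.

**Step 5: there is enough time.** Up to time $\min(S,s_4)$, we have $A\le\Lambda(1+K)e^{3(s_4-s_1)}$. By (10) and $\beta'\le1$,
$$F-\tau\log\rho\le s_4+3\Lambda(1+K)e^{3(s_4-s_1)} .$$
Steps 2–4 bound the right side in terms of $K$ and $\zeta$ alone. In the regular case, $s_4-s_1\le C$ and $s_1\le C+5\log(1+1/K)$, so the bound is $C(K+|\log K|)$.

Let $\Delta$ exceed this bound by more than $\log(8/(\eta\zeta))$. Then $F$ cannot reach the level defining $T$ before $s_4$. At time $T$, therefore, every unit is linearised, $A\ge\Lambda$ and $\|V\|\le B(0)$.

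**Step 6: the kinks never return.** While every unit is active on all of $\mathcal X$, write $F=\log\rho+q$, where $q(x)=p\cdot\tilde x$ has slope $V$. Then $L/\pi-\log\rho$ equals the convex function
$$\Psi(p)=\rho\,\mathbb E_-\log(1+e^{-q}/\rho)+\mathbb E_+\log(1/\rho+e^{q}).\tag{12}$$
At time $T$ we have $\max q=\log(\eta\zeta/8)$ and $\|V\|\le B(0)$. So $\|p(T)\|$ and $\Psi(p(T))$ are at most some $C_2$ that depends only on $\eta$ and $\zeta$.

We first bound the sublevel set $\{\Psi\le C_2\}$. Suppose $\|p\|\le R$ and $\rho\ge e^{2R}$, so that $e^{-q}/\rho\le1$. Put $q_0=q(\mu_+)$. The second part of Assumption 1 gives $\mathbb E_-e^{-V\cdot(x-\mu_+)}\ge\zeta\max(1,\|V\|)$. Therefore
$$\Psi(p)\ge\tfrac12\mathbb E_-e^{-q}+q_0\ge\tfrac\zeta2e^{-q_0}\max(1,\|V\|)+q_0 .$$
If this is at most $C_2$, then $|q_0|$ and $\|V\|$ are bounded. So $\|p\|\le R_0$, for some $R_0$ depending only on $C_2$ and $\zeta$.

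Fix $R=1+\max(R_0,C_2)$, and enlarge $\Delta$ so that $\rho\ge e^{2R}$. The sublevel set is convex, contains $p(T)$, and misses the sphere of radius $R$. It thus lies inside that sphere, and $\Psi$ has a minimiser $p^*$ there.

On the ball of radius $R$, the first term of (12) gives
$$\nabla^2\Psi\succeq\tfrac14e^{-2R}\,\mathbb E_-[\tilde x\tilde x^\top]\succeq\gamma I,\qquad\gamma=\zeta^2e^{-2R}/8,$$
where the second inequality follows from (5). Hence $G=\Psi-\Psi(p^*)$ satisfies $\|\nabla\Psi\|^2\ge2\gamma G$ there. Also $G(T)\le C_3$. Neither $\gamma$ nor $C_3$ depends on $\Lambda$.

In this regime, (3) reads $\dot\alpha_j=-\pi u_j\cdot\nabla\Psi$ and $\dot u_j=-\pi\alpha_j\nabla\Psi$. Let $\Gamma(t)=\pi\int_T^t\|\nabla\Psi\|$. By Grönwall's inequality, $(\alpha_j,u_j)$ moves by at most
$$(e^\Gamma-1)\,\|(\alpha_j,u_j)(T)\|\le\tfrac32(e^\Gamma-1)\,\alpha_j(T).$$
As long as $\Gamma\le1/20$, (8) therefore gives $z_j\ge\alpha_j(T)/8$ on $\mathcal X$, and $A\ge\Lambda/2$. During this period, (4) yields
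$$\dot G\le-\pi A\|\nabla\Psi\|^2\le-\tfrac\Lambda2\sqrt{2\gamma G}\;\dot\Gamma .$$
Integrating gives $\Gamma\le\frac4\Lambda\sqrt{C_3/(2\gamma)}$.

Choose $\Lambda$ to make this less than $1/20$. Then $\Gamma$ never reaches $1/20$, which proves (a). Finally, $\dot G\le-\pi\Lambda\gamma G$, so $p\to p^*$, which proves (b). ∎

### A.2 Proof of Theorem 2

**A regret bound that is uniform in $\rho$.** Let $\lambda=dP_+/dP_-\le M$, and note that $M\ge1$. In terms of the adjusted score,
$$L/\pi=\mathbb E_-\big[\rho\log(1+e^g/\rho)+\lambda\log(1+\rho e^{-g})\big].$$
The integrand has derivative $(e^g-\lambda)/(1+e^g/\rho)$ in $g$. If $L^*$ is the infimum of $L$ over measurable scorers, then
$$\mathcal E_\rho(g):=\frac{L-L^*}\pi=\mathbb E_-\int_\lambda^{e^g}\frac{v-\lambda}{v(1+v/\rho)}\,dv .$$
This increases with $\rho$, to the limit $\mathcal E_\infty(g)=\mathbb E_-[e^g-\lambda-\lambda g+\lambda\log\lambda]$.

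Where $g$ disagrees with the Bayes rule, $1$ lies between $\lambda$ and $e^g$. The inner integral is then at least $(1-\lambda)^2/(4M^2)$. The excess balanced error is the integral of $|1-\lambda|/2$ over this set, under $P_-$. By Cauchy–Schwarz,
$$\mathrm{BER}(g)-\mathrm{BER}^*\le M\sqrt{\mathcal E_\rho(g)}.\tag{13}$$
It suffices to show $\mathcal E_\rho(g)\le2\epsilon'$, where $\epsilon'=\epsilon^2/(2M^2)$.

**A comparator.** The bounded function $\log\max(\lambda,\epsilon'/2)$ has $\mathcal E_\infty\le\epsilon'/2$. Approximate it in $L^1(P_-)$ by a continuous function with the same bounds. Finite ReLU networks are dense in $C(\mathcal X)$ (Leshno et al., 1993). We thus obtain a network
$$\bar g=\sum_{i=1}^n\gamma_i[\bar\omega_i\cdot\tilde x]_+$$
and a radius $r>0$ such that $\mathcal E_\infty\le\epsilon'$ within uniform distance $r$ of $\bar g$.

We may take the $\bar\omega_i$ to be distinct unit vectors with positive last coordinate. Indeed, $[z]_+=[-z]_++z$, and the unit vectors with last coordinate at least $1/2$ give units that are affine on $\mathcal X$ and span all affine functions. A zero last coordinate can be perturbed. Let $\kappa_0\le1/2$ be smaller than the last coordinate of every $\bar\omega_i$.

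Choose small disjoint neighbourhoods of the $\bar\omega_i$. By the law of large numbers, there are $p_0>0$ and $m_0$, uniform over $\kappa\le\kappa_0$, such that for $m\ge m_0$ the following hold with probability at least $1-\delta$:

- each neighbourhood contains at least $p_0m$ of the $\omega_j$;
- the $\omega_j$ with last coordinate at least $1/2$ satisfy $\sum\omega_j\omega_j^\top\succeq p_0mI$.

Spread each $\gamma_i$ equally over the units in its neighbourhood. If the neighbourhoods are small enough, this approximates $\bar g$ uniformly within $r/2$, using output weights of squared norm at most $\sum_i\gamma_i^2/(p_0K)$. By the second property, the constant function $1$ is represented exactly by output weights of squared norm at most $1/(p_0K)$.

Combining the two gives weights $a^*$ such that $f^*=\sum_ja_j^*\phi_j^0$ satisfies
$$\|f^*+(1-\tau)\log\rho-\bar g\|_\infty\le\frac r2,\qquad \|a^*\|^2\le R^2:=\frac{C'(1+(1-\tau)^2\log^2\rho)}K .$$
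Choose the constant $C$ of the theorem so that $R^2\le\min(r/18,\epsilon')$.

**The flow competes with the comparator.** Let $\theta^*=(a^*,u^0,0)$, so that $\|\theta^0-\theta^*\|\le R$. The linearisation of the network at $\theta$, evaluated at $\theta^*$, is
$$\tilde f=\sum\nolimits_ja_j^*\phi_j+\sum\nolimits_ja_j\iota_j(z_j^0-z_j).$$
If $\|\theta-\theta^*\|\le2R$, then
$$\|\tilde f-f^*\|_\infty\le\tfrac98(\|a^*\|+\|a\|)\,\|u-u^0\|\le9R^2\le r/2 .$$
Hence $L(\tilde f)\le L^*+\pi\epsilon'$. By convexity of the loss in the score,
$$\frac d{dt}\,\frac12\|\theta-\theta^*\|^2\le L(\tilde f)-L(f)\le L^*+\pi\epsilon'-L(f).$$

Suppose $L>L^*+\pi\epsilon'$ at time $t$. Since $L$ is non-increasing, the same holds at all earlier times, and so $\|\theta-\theta^*\|\le R$ on $[0,t]$. Integrating gives $L-L^*\le\pi\epsilon'+R^2/(2t)$. Thus $\mathcal E_\rho(g)\le2\epsilon'$ for all $t\ge1/\pi$, and (13) completes the proof. ∎

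### A.3 Proof of Proposition 4

Let $r_\pm=\frac{1-\pi}2\sigma(-F(\pm\frac12))$ and $r_0=\pi\sigma(F(0))$. A unit with $w_j>0$ and $|c_j|<w_j/2$ obeys
$$\dot\alpha_j=r_+\big(\tfrac{w_j}2+c_j\big)-r_0[c_j]_+,\qquad\dot w_j=\tfrac12\alpha_jr_+,\qquad\dot c_j=\alpha_j\big(r_+-r_0\iota_j(0)\big).\tag{14}$$
Units with $w_j<0$ obey the mirrored equations, and $\dot\beta=r_++r_--r_0$.

**(a)** Initially $r_\pm=r_0/2$. Let $t^*$ be the first time with $\max(r_+,r_-)=r_0$. Before $t^*$, and while $c_j$ is near zero, $\alpha_j$ increases. By (14), $\dot c_j\le0$ when $c_j>0$, and $\dot c_j\ge0$ when $c_j<0$. So every $c_j$ remains zero, while $\alpha_j$ and $|w_j|$ increase. In particular, $F(0)=\beta$, and $F(\pm\frac12)-\beta$ increases.

If $t^*$ were finite, then $\dot\beta=\min(r_+,r_-)>0$ at $t^*$. Just before $t^*$, $r_0$ would be increasing and $r_\pm$ decreasing, contradicting the definition of $t^*$. Hence $t^*=\infty$.

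Now $\dot\alpha_j\ge r_\pm k_j/2$, with the sign of $w_j$. By (4), $\dot\alpha_j$ and $\dot\beta$ are square integrable, and hence so are $r_+$, $r_-$ and $r_0$. These three thus tend to zero along a common sequence of times. Since $L$ is monotone, $L\to0$. Therefore $f(0)\to+\infty$ and $f(\pm\frac12)\to-\infty$.

**(b)** Now $r_\pm>r_0$ initially, so every $c_j$ becomes positive at once. While $0<c_j<|w_j|/2$, the flow solves a smooth equation. By uniqueness, symmetry and homogeneity,
$$r_+=r_-=:r,\qquad(\alpha_j,|w_j|,c_j)=k_j(\alpha,w,c),$$
where $(\alpha,w,c)$ starts at $(0,1,0)$.

Put $ds=2r\,dt$, $q=r_0/(2r)$, $z=w/2+c$ and $y=w/2-c$. Then
$$\alpha'=\tfrac z2-qc,\quad w'=\tfrac\alpha4,\quad z'=\alpha(\tfrac58-q),\quad y'=-\alpha(\tfrac38-q),\quad\beta'=1-q .$$
Initially $q=1/\rho$ and $y=z=1/2$.

Consider the period during which $y>0$ and $q\le1/8$, and let $I=\int_0^s\alpha$. From $y'\le-\alpha/4$ we get $I\le2$. Hence $w\le3/2$, $c\le3/4$ and $z\le3/2$, and (4) gives $\alpha\le1.35$.

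We also have $c\le z/2$ and $z\ge(1+I)/2$, so $I''\ge\frac7{32}(1+I)$. Thus $\cosh(s\sqrt{7/32})\le1+I\le3$, which forces $s\le3.77$. Consequently
$$F(\tfrac12)=\beta+\tfrac K2\alpha z\le4.03,\qquad q\le\frac{1+e^{4.03}}{500}<\frac18 .$$
The period therefore ends in finite time, with $y=0$.

At that moment, the pre-activation of unit $j$ at its inactive endpoint is zero. For any choice of $\iota_j$, it has velocity at least $\alpha_j(\frac34r-r_0)>0$. So every unit becomes strictly active on all of $\mathcal X$.

From then on, symmetry makes $F$ constant in $x$. With $D=(1-\pi)\sigma(-F)-\pi\sigma(F)$,
$$\dot w=0,\qquad\dot c=\alpha D,\qquad\dot\alpha=cD,\qquad\dot F=(1+K\alpha^2+Kc^2)D .$$
Here $D$ has the sign of $\log\rho-F$, and $F$ starts at most $4.03<\log\rho$. So $F$ increases to $\log\rho$, $c$ keeps increasing, and every unit remains affine. ∎
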